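# Lower Bounds for All Mirror Maps in Distributed Composite Mirror Descent with Biased Communication Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the mirror map can help the method DSCMD-N of Yu, Ho, Yuan and Liu when the link noise has size $r_t=(t+1)^{-\kappa}$ and may be biased. We consider convex Lipschitz composite problems on the unit ball of a normed space of dimension $n\ge3$. Our lower bounds hold for every differentiable strictly convex mirror map, every prescribed non-increasing stepsize sequence, every output rule and every network. On the $\ell_p$ ball, the worst-case error after $T$ rounds is at least a constant times
$$\min\{n^{|1/p-1/2|}r_T^{1/2},\ r_T^{\beta_p}\},$$
where $\beta_p=(p-1)/2$ for $p\le2$ and $\beta_p=1/p$ for $p\ge2$. For $\kappa\le1$, the first term is attained on every network and the second on a single node, up to constants depending on the network and on $p$. Thus a dimension-free $O(1/\sqrt T)$ rate requires $\kappa\ge1/(p-1)$ when $1<p\le2$, and a small constant accuracy on the $\ell_1$ ball requires order $n^{1/\kappa}$ rounds. For an arbitrary norm, $\kappa\le1$ and $r_T\le n^{-6}$, the optimal error has order $d\sqrt{r_T}$, where $d$ is the Banach–Mazur distance to Euclidean space, and a quadratic mirror map attains it.

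## 1 Introduction

In consensus-based optimization, each agent averages the estimates of its neighbors and then takes a local subgradient step [2]. When the links are noisy, the averages are corrupted, and early methods for this situation used Euclidean projections [3]. Mirror descent is attractive because a well-chosen Bregman divergence can remove almost all dependence on the dimension [4, 5]. For example, a single noiseless node reaches error $O(\sqrt{\log n/T})$ on the $\ell_1$ ball, also with a composite term [6].

Yu, Ho, Yuan and Liu [1] brought mirror maps to noisy networks. Their method DSCMD-N treats the problem
$$\operatorname*{minimize}_{x\in\mathcal X}\quad F(x)=\sum_{i=1}^N\big[f_i(x)+\chi_i(x)\big],\tag{1.1}$$
with link noise of size $r_t$ that need not have mean zero. For $r_t=(t+1)^{-\kappa}$ and $\kappa\le1$, their bound gives the rate $O(T^{-\kappa/2})$ after tuning the stepsizes. The analysis requires a mirror map with Lipschitz gradient and a separately convex divergence. For noiseless networks, the admissible class of maps has since been widened [7].

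The closest lower bounds concern particular mirror maps. Schlisselberg, Sherman, Koren and Mansour [8] study online mirror descent with inexact steps and a constant stepsize. They show that errors can freeze the iterates for the Euclidean and entropic maps, and that other barriers are more robust. Vansover-Hager, Schliserman, Schlisselberg and Koren [9] show exponential sensitivity to the initial point for the entropy and for a specially constructed map. They also note that regularizers adapted to $\ell_1$ must be poorly conditioned. These results leave open whether some other map tolerates noise and keeps the non-Euclidean advantage.

Three questions guide this paper. (i) Can a different mirror map, stepsize sequence or output improve the exponent $\kappa/2$? (ii) Can it improve on the dimension dependence of Euclidean projection? (iii) How fast must the noise decay to permit a dimension-free rate?

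Our approach is to show that every mirror map has a point at which all stepsizes fail. There, a large step overshoots in one direction, while noise can undo a small step in another. We locate this point by comparing two random moves that preserve the same distribution. The comparison uses the linear regression property familiar from Stein's exchangeable pairs [10], in the spirit of Enflo's comparison of edges and diagonals [11]. Cancelling a small step with an error is the mechanism of [8], and the use of indistinguishable objectives goes back to [4].

The contributions are as follows. They concern unit balls in dimension $n\ge3$, Lipschitz regularizers and prescribed non-increasing stepsizes.

(1) On $\ell_p$ balls we prove a lower bound for all mirror maps, at every dimension and horizon (Theorem 1). It uses a fixed objective, exact subgradients and deterministic noise. To our knowledge, no earlier lower bound for noisy mirror descent covers all mirror maps.

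(2) For $\kappa\le1$ the bound is sharp on every network when $p\in\{1,2,\infty\}$, and on a single node for every $p$ (Corollaries 1 and 2). For $1<p\le2$, the decay exponent needed for a dimension-free $O(1/\sqrt T)$ rate is $1/(p-1)$. It is also sufficient on a single node.

(3) For every norm, if $\kappa\le1$ and $r_T\le n^{-6}$, no mirror map improves on the best quadratic one by more than a factor depending on the network alone (Theorem 2 and Corollary 1).

**Notation and terminology.** We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$ and unit ball $\mathcal X$. We write $g(x)=\langle g,x\rangle$. The number $d$ is the least one for which some Euclidean norm satisfies $|x|\le\|x\|\le d|x|$. John's theorem [12] gives $d\le\sqrt n$, and $d\le n^{|1/p-1/2|}$ for the $\ell_p$ norm. A *mirror map* is any differentiable strictly convex $\Phi:\mathbb R^n\to\mathbb R$. Its gradient is then continuous, and its divergence is
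$$D(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .$$
For $1\le p\le\infty$ and $0<r\le1$, put
$$\varepsilon_p(n,r)=\min\{n^{|1/p-1/2|}r^{1/2},\,r^{\beta_p}\},\qquad \beta_p=\begin{cases}(p-1)/2,&p\le2,\\ 1/p,&p\ge2.\end{cases}$$

## 2 Problem setting and preliminaries

**Assumption 1.** The $N\times N$ matrices $P^t$ are doubly stochastic with positive diagonal, and their positive entries are at least $\theta>0$. The union of their graphs over each successive block of $B$ rounds is strongly connected.

**Assumption 2.** The functions $f_i,\chi_i:\mathbb R^n\to\mathbb R$ are convex and 1-Lipschitz. The oracle answer $\widetilde g_i^t$ at $y_i^t$ satisfies $\|\widetilde g_i^t\|_*\le1$. Its mean, given the past and the query, lies in $\partial f_i(y_i^t)$.

**Assumption 3.** The noise on link $(i,j)$ is $r_t\xi_{ij}^t$, where $r_t=(t+1)^{-\kappa}$, $\kappa>0$ and $\|\xi_{ij}^t\|\le1$. It need not have mean zero.

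Starting from $x_i^0=0$, DSCMD-N performs, for $t=0,\dots,T$ with $T\geq1$,
$$y_i^t=\sum_{j=1}^N[P^t]_{ij}(x_j^t+r_t\xi_{ij}^t),\qquad
x_i^{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\widetilde g_i^t,x\rangle+\chi_i(x)+\frac1{\alpha_t}D(x,y_i^t)\Big\}.\tag{2.1}$$

A *design* consists of a mirror map, deterministic stepsizes $\alpha_0\ge\alpha_1\ge\dots>0$ and an output rule. All three may depend on the norm, the network, $\kappa$ and $T$. The output $\hat x\in\mathcal X$ may be any randomized function of the regularizers, messages, iterates and oracle answers. It may also use the values of the $f_i$ at all queries and at the iterates with $t\ge1$. This covers weighted averages, the last iterate and the best iterate. For a given network, define
$$\mathcal E_T=\inf_{\text{designs}}\ \sup_{\text{instances}}\ \frac1N\,\mathbb E\Big[F(\hat x)-\min_{\mathcal X}F\Big],$$
where instances range over Assumptions 2 and 3.

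**Remark 1.** Bounded oracle answers and bounded noise are the setting of [1, Theorem 2]. Our hard instances are deterministic, so they also satisfy the moment and independence assumptions of [1, Theorem 1].

The following estimate from [2] is needed only for upper bounds.

**Lemma 1.** *Under Assumption 1, there are $\omega>0$ and $\gamma\in(0,1)$, depending only on $N,\theta,B$, such that $|[P^t\cdots P^k]_{ij}-1/N|\le\omega\gamma^{t-k}$ for $t\ge k$.*

We also need an elementary fact about normed spaces.

**Lemma 2.** *Let $W$ be a subspace of dimension at least two of a finite-dimensional normed space $E$. Let $\ell$ be a functional on $W$ of norm $L>0$, and let $z\in E$. Then some $w\in W$ satisfies*
$$\|w\|\le1,\qquad \ell(w)=L/2,\qquad \operatorname{dist}(z,\mathbb Rw)\ge\|z\|/7.$$

*Proof.* Choose unit vectors $e,k\in W$ with $\ell(e)=L$ and $\ell(k)=0$, and put $\delta=\|z\|/7$. If both vectors $(e\pm k)/2$ fail, there are reals $a_\pm$ with $\|z-a_\pm(e\pm k)\|<\delta$. Then $\|(a_+-a_-)e+(a_++a_-)k\|<2\delta$. Applying $\ell$ gives $|a_+-a_-|<2\delta$, and hence $|a_++a_-|<4\delta$. Thus $|a_+|<3\delta$ and $\|z\|<\delta+6\delta$, a contradiction. ∎

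## 3 DSCMD-N algorithm: main lower bounds

Call $y$ an *$(\epsilon,r)$-trap* for $\Phi$ if $\|y\|\le1/2$ and there are vectors $u,v$ with
$$\|u\|\ge\epsilon,\qquad \|v\|\le r,\qquad D(y+u,y)\le\frac1rD(y+v,y).\tag{3.1}$$
By convexity, $u$ can be shortened to have norm exactly $\epsilon$. Rescaling $\Phi$ does not affect the definition. We first show that traps always exist, and then that they stop the algorithm.

**Lemma 3.** *For the $\ell_p$ norm, $n\ge2$ and $0<r\le1/2$, every mirror map has an $(\varepsilon_p(n,r)/6,\,r)$-trap.*

*Proof.* Let $1\le m\le n/2$ and $\rho=m^{-1/p}/4$. Group the first $2m$ coordinates into $m$ planes. Let $Y$ be uniform on the product of the circles of radius $\rho$ in these planes, with all other coordinates zero. In each plane, the $\ell_p$ and $\ell_2$ norms differ by a factor of at most $\sqrt2$. In particular, $\|Y\|\le1/2$.

For $\tau\in(0,2]$, a *$\tau$-rotation* is a rotation by the angle $\pm2\arcsin(\tau/2)$, with a fair random sign. It moves a point of a circle by Euclidean distance $\rho\tau$, and its mean is $(1-\tau^2/2)$ times the identity.

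Obtain $Y_1$ from $Y$ by a $\tau_1$-rotation of all planes. Obtain $Y_2$ by a $\tau_2$-rotation of one uniformly chosen plane. For every outcome,
$$\frac{\tau_1}{4\sqrt2}\le\|Y_1-Y\|\le\frac{\sqrt2\,\tau_1}{4},\qquad \frac{\rho\tau_2}{\sqrt2}\le\|Y_2-Y\|\le\sqrt2\,\rho\tau_2 .$$
Both $Y_1$ and $Y_2$ have the law of $Y$, so the values of $\Phi$ cancel in the expected divergences. With $\Gamma=\mathbb E\langle\nabla\Phi(Y),Y\rangle$, this gives
$$\mathbb E\,D(Y_1,Y)=\frac{\tau_1^2}{2}\,\Gamma,\qquad \mathbb E\,D(Y_2,Y)=\frac{\tau_2^2}{2m}\,\Gamma.\tag{3.2}$$

Suppose that $p\le2$. Take
$$m=\lfloor\min\{n/2,(2r)^{-p}\}\rfloor,\qquad \tau_1=\sqrt{8r}\,m^{1/p-1/2},\qquad \tau_2=\sqrt8\,r\,m^{1/p}.$$
Since $rm^{2/p-1}\le rm^{1/p}\le1/2$, both $\tau_1$ and $\tau_2$ are at most 2. By (3.2), $\mathbb E D(Y_1,Y)=r^{-1}\mathbb E D(Y_2,Y)$. Some outcome therefore satisfies the last inequality in (3.1) with $y=Y$, $u=Y_1-Y$ and $v=Y_2-Y$. Here $\|v\|\le r$ and $\|u\|\ge\frac12\sqrt r\,m^{1/p-1/2}$. As $m\ge\frac18\min\{n,r^{-p}\}$, we get $\|u\|\ge\varepsilon_p(n,r)/6$.

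Suppose that $p\ge2$. Take
$$m=\lfloor\min\{n/2,1/(2r)\}\rfloor,\qquad \tau_1=\sqrt8\,r,\qquad \tau_2=\sqrt{8rm}.$$
Again both are at most 2, and now $\mathbb E D(Y_2,Y)=r^{-1}\mathbb E D(Y_1,Y)$. Use $u=Y_2-Y$ and $v=Y_1-Y$. Then $\|v\|\le r$ and $\|u\|\ge\frac12\sqrt r\,m^{1/2-1/p}$. The claim follows from $m\ge\frac14\min\{n,1/r\}$. ∎

**Lemma 4.** *For any norm and $0<r\le(100n^2d^8)^{-1}$, every mirror map has a $(d\sqrt r/16,\,r)$-trap.*

*Proof.* See Appendix. ∎

For the next three results, assume that $n\ge3$ and that $y$ is an $(\epsilon,r)$-trap with $\epsilon\le1/100$. We translate $y$ to the origin, so the feasible set becomes $\mathcal X-y$. In these coordinates, put $\varphi(x)=D(x,0)$.

**Lemma 5.** *There are $\Lambda>0$, vectors $z,w$ and functionals $\ell,a$ of norm one such that, with $h=\nabla\varphi(z)$ and $b=a(z)$:*

(a) $\varphi(x)\ge\Lambda(\ell(x)-r)$ *for all $x$;*

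(b) $\|z\|=\epsilon/4$ *and* $\|h\|_*\le4\Lambda/\epsilon$;

(c) $\|w\|\le1$, $\ell(w)\ge1/14$, $h(w)=a(w)=0$ *and* $b\ge\epsilon/28$.

*Proof.* Take $u,v$ from (3.1) with $\|u\|=\epsilon$, and let $\Lambda=\|\nabla\varphi(v)\|_*$. Convexity gives $\varphi(v)\le\Lambda r$, so $0<\varphi(u)\le\Lambda$. Put $\ell=\nabla\varphi(v)/\Lambda$. Then $\varphi(x)\ge\varphi(v)+\Lambda\ell(x-v)$, which proves (a).

Apply Lemma 2 in the dual space, to the functional $g\mapsto g(u)$ and the vector $\ell$. This gives $g$ with $\|g\|_*\le1$, $g(u)=\epsilon/2$ and $\operatorname{dist}(\ell,\mathbb Rg)\ge1/7$. By the Hahn–Banach theorem, the restriction of $\ell$ to $\ker g$ has norm at least $1/7$.

For $\eta\ge0$, let $z_\eta$ minimize $\varphi-\eta g$ over the ball $\|x\|\le\epsilon$. The minimizer is unique, so it is continuous in $\eta$, and $z_0=0$. At $\eta=4\Lambda/\epsilon$,
$$-\eta g(z_\eta)\le\varphi(u)-\eta g(u)\le-\Lambda,$$
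so $\|z_\eta\|\ge\epsilon/4$. Hence some $\eta\le4\Lambda/\epsilon$ has $\|z_\eta\|=\epsilon/4$. Call this point $z$. It is an interior minimizer, so $h=\eta g$, which proves (b).

Since $\dim\ker g\ge2$, Lemma 2 gives $w\in\ker g$ with $\|w\|\le1$, $\ell(w)\ge1/14$ and $\operatorname{dist}(z,\mathbb Rw)\ge\epsilon/28$. Choose $a$ of norm one with $a(w)=0$ and $a(z)=\operatorname{dist}(z,\mathbb Rw)$. ∎

Note that $\|z\|\le7b$. Define
$$\lambda=\frac{\epsilon}{112},\qquad \alpha_*=\frac{\Lambda}{2\lambda}=\frac{56\Lambda}{\epsilon},\qquad g_0=\frac a8-\lambda\ell .$$
The regularizer will be the distance to a planar strip:
$$\chi(x)=\operatorname{dist}(x,S),\qquad S=\{\mu w+\nu z:\ \mu\in\mathbb R,\ 0\le\nu\le1\}.$$
Let $M_\alpha(x',g)$ be the minimizer of $g(x)+\chi(x)+D(x,x')/\alpha$ over the feasible set. Large steps bounce between the two edges of the strip, and small steps barely move.

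**Lemma 6.** (a) *If $\alpha\ge\alpha_*$, then $M_\alpha(0,-a/2)=z$ and $M_\alpha(z,a/2)=0$.*

(b) *If $\alpha\le\alpha_*$, then $\|M_\alpha(0,g_0)\|\le43r$.*

*Proof.* (a) Put $k=a/2-h/\alpha$. By Lemma 5,
$$\|k\|_*\le\tfrac12+\tfrac1{14}<1,\qquad k(w)=0,\qquad k(z)\ge\tfrac b2-\tfrac{\Lambda}{\alpha_*}\ge0 .$$
At a point of $S$, the subdifferential of $\chi$ consists of the outer normals to $S$ of norm at most one. Thus $k\in\partial\chi(z)$ and $-k\in\partial\chi(0)$. These inclusions are the optimality conditions for the two claimed steps. Both points are feasible, and the minimizers are unique.

(b) Let $x=M_\alpha(0,g_0)$. Write $x=\mu w+\nu z+e$ with $0\le\nu\le1$ and $\|e\|=\chi(x)$. Then
$$\tfrac18a(x)+\chi(x)\ge\tfrac18\nu b+\tfrac78\|e\|\ge\tfrac1{56}\|\nu z+e\| .$$
Comparing the objective of the step at $x$ and at $0$ gives
$$\frac{\varphi(x)}{\alpha_*}+\frac1{56}\|\nu z+e\|\le\lambda\ell(x).$$
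By Lemma 5(a), the first term is at least $2\lambda(\ell(x)-r)$. Hence $0\le\ell(x)\le2r$ and $\|\nu z+e\|\le112\lambda r\le r$. It follows that $|\mu|\ell(w)\le3r$. So $|\mu|\le42r$ and $\|x\|\le43r$. ∎

**Proposition 1.** *Let $n\ge3$. Suppose that the mirror map of a design has an $(\epsilon,r)$-trap with $\epsilon\le1/100$ and $r=2^{-15}r_T$. Then, on any network, some deterministic instance gives*
$$\frac1N\,\mathbb E\Big[F(\hat x)-\min_{\mathcal X}F\Big]\ge2^{-17}\epsilon .$$

*Proof.* Consider the convex 1-Lipschitz functions
$$f(x)=\max\Big\{-\frac{a(x)}2,\ g_0(x),\ \frac{a(x)}2-\frac b4\Big\},\qquad \widetilde f(x)=\max\Big\{f(x),\ \ell(x)-\frac1{200}\Big\}.$$
Averaging the first two pieces of $f$ with weights $1/5$ and $4/5$ gives
$$f(x)\ge-\tfrac45\lambda\ell(x).\tag{3.3}$$
Hence $f=\widetilde f$ on a neighborhood of the ball $Z=\{\|x\|\le1/400\}$. The two instances give every node the regularizer $\chi$. In one instance every node has the cost $f$, and in the other every node has $\widetilde f$.

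*The oracle.* At $0$ the first piece of $f$ is active, and the oracle returns $-a/2$. At $z$ the third piece is active, because $g_0(z)\le b/8+7\lambda b<b/4$, and the oracle returns $a/2$. At $x'=-\iota w$, for any $\iota>0$, only the second piece is active, and the oracle returns $g_0$.

The step $M_\alpha(\cdot,g_0)$ is continuous, and only finitely many stepsizes occur. By Lemma 6(b), we can therefore fix $\iota\in(0,r]$ such that $\|M_{\alpha_t}(x',g_0)\|\le44r$ for every $t\le T$ with $\alpha_t<\alpha_*$.

*The noise.* In each round, put the same noise vector on all links. All nodes then share one iterate, and each query equals that iterate plus the noise. The rounds with $\alpha_t\ge\alpha_*$ form an initial segment $t<t_0$.

Since $r_0=1$, the first noise vector can place the first query at any feasible point. Place it at $z$ if $t_0$ is odd, at $0$ if $t_0$ is even and positive, and at $x'$ if $t_0=0$.

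Use no noise for $0<t<t_0$. By Lemma 6(a), the iterates alternate between $0$ and $z$, and they end this phase at $0$. In each remaining round, use the noise to move the iterate to $x'$. This takes a vector of norm at most $45r\le r_t$, and the next iterate again has norm at most $44r$.

All queries, and all iterates with $t\ge1$, lie in $Z$. The output therefore has the same law on both instances.

*The error.* Let $\bar x=w/4+\nu z$ with $\nu=\lambda/(56b)$. Since $b\ge4\lambda$, this point is feasible and lies in $S$. The three pieces of $f$ at $\bar x$ are at most
$$-\frac\lambda{112},\qquad \frac{\lambda}{56}\Big(\frac18-1+7\lambda\Big),\qquad \frac{\lambda}{112}-\lambda,$$
respectively. Thus $\min(f+\chi)\le-\lambda/112$. Evaluating at $0$ gives $\min(\widetilde f+\chi)\le0$.

Let $x$ be feasible. If $\ell(x)\le1/112$, then (3.3) shows that its error for $f+\chi$ is at least $\lambda/560$. Otherwise its error for $\widetilde f+\chi$ is at least $1/112-1/200>\lambda/560$. The two errors are nonnegative, so their sum is always at least $\lambda/560$. One instance therefore has expected error at least $\lambda/1120\ge2^{-17}\epsilon$. ∎

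We can now state the main results. We have not tried to optimize the constant $c=2^{-32}$.

**Theorem 1.** *Let $\mathcal X$ be the $\ell_p$ ball, with $1\le p\le\infty$ and $n\ge3$. Under Assumptions 1–3, for every network, every $\kappa>0$ and every $T\ge1$,*
$$\mathcal E_T\ge c\,\min\big\{n^{|1/p-1/2|}\,r_T^{1/2},\ r_T^{\beta_p}\big\}.$$

*Proof.* Put $r=2^{-15}r_T$. By Lemma 3, every mirror map has an $(\epsilon,r)$-trap with $\epsilon=\varepsilon_p(n,r)/100\le1/100$. Since $\beta_p\le1/2$, we have $\varepsilon_p(n,r)\ge2^{-15/2}\varepsilon_p(n,r_T)$. Apply Proposition 1. ∎

**Theorem 2.** *Let $\mathcal X$ be the unit ball of any norm on $\mathbb R^n$, with $n\ge3$. Suppose that $r_T\le n^{-2}d^{-8}$, which holds in particular if $r_T\le n^{-6}$. Under Assumptions 1–3, for every network,*
$$\mathcal E_T\ge c\,d\sqrt{r_T}.$$

*Proof.* Lemma 4 applies with $r=2^{-15}r_T$ and gives $\epsilon=d\sqrt r/16\le1/160$. Apply Proposition 1. ∎

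## 4 Optimal convergence rates of DSCMD-N

We now match the lower bounds. The next proposition adapts the analysis of [1] to uniformly convex maps with Hölder gradients. We use $C$ for constants that depend only on $N,\theta,B$.

**Proposition 2.** *Let Assumptions 1–3 hold, and let $q\ge2$, $0<s\le1$ and $\kappa s\le1$. Suppose that, for $x,x'\in\mathcal X$ and $\|y-x\|\le2$,*
$$D(x,x')\ge A^{-1}\|x-x'\|^q,\qquad \|\nabla\Phi(y)-\nabla\Phi(x)\|_*\le\|y-x\|^s.\tag{4.1}$$
*Suppose also that $N=1$, or that $D(x,\cdot)$ is convex on $\mathcal X$ for every $x\in\mathcal X$. Put $\epsilon_t=(Ar_t^s)^{1/q}$ and $\alpha_t=r_t^s/\epsilon_t$. Then each local average $\hat x_l=\frac1T\sum_{t=1}^Tx_l^t$ satisfies*
$$\frac1N\,\mathbb E\Big[F(\hat x_l)-\min_{\mathcal X}F\Big]\le C\epsilon_T .$$

*Proof.* See Appendix. ∎

**Corollary 1.** *Let $n\ge3$ and $0<\kappa\le1$. On every network and for every norm, a quadratic mirror map achieves error at most $Cd\sqrt{r_T}$. Consequently,*
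$$c\,d\sqrt{r_T}\le\mathcal E_T\le C\,d\sqrt{r_T}\qquad\text{whenever }r_T\le n^{-2}d^{-8}.$$
*For the $\ell_p$ ball, Theorem 1 is sharp up to $C$ whenever its first term is the smaller one. For $p\in\{1,2,\infty\}$ it is sharp for all $n\geq3$ and all $T$.*

*Proof.* Choose a Euclidean norm with $\|x\|/d\le|x|\le\|x\|$, and put $\Phi=\frac12|\cdot|^2$. Then (4.1) holds with $q=2$, $s=1$ and $A=2d^2$, and $D(x,\cdot)$ is convex. Apply Proposition 2. For $p=2$ the two terms in Theorem 1 coincide. For $p\in\{1,\infty\}$ the second term is $1$, and the error of any feasible point is at most $4$. ∎

**Corollary 2.** *Let $\mathcal X$ be the $\ell_p$ ball, with $1<p<\infty$ and $n\ge3$.*

(a) *If $N=1$ and $\kappa\le1$, then $c\,\varepsilon_p(n,r_T)\le\mathcal E_T\le C_p\,\varepsilon_p(n,r_T)$, where $C_p$ depends only on $p$.*

(b) *If $p\le2$, then on any network $\sup_n\mathcal E_T=O(T^{-1/2})$ requires $\kappa\ge1/(p-1)$. For $N=1$ this condition is also sufficient.*

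*Proof.* A suitable multiple of $\|x\|_p^p$ satisfies (4.1) with $q=\max\{p,2\}$, $s=\min\{p-1,1\}$ and $A$ depending only on $p$. Indeed:

- For $p\le2$, the function $\operatorname{sgn}(t)|t|^{p-1}$ is $(p-1)$-Hölder. Hölder's inequality gives $\sum_k|x_k|^{p-2}e_k^2\ge\|e\|_p^2$ on $\mathcal X$, which yields strong convexity.
- For $p\ge2$, the divergence of $|t|^p$ is at least a constant times $|t-t'|^p$. Hölder's inequality gives $\sum_k|x_k|^{p-2}e_k^2\le3^{p-2}\|e\|_p^2$ for $\|x\|_p\le3$, which yields the Lipschitz bound.

Since $s/q=\beta_p$, Proposition 2 gives $\mathcal E_T\le C_pr_T^{\beta_p}$ when $N=1$ and $\kappa s\le1$. Together with Corollary 1 and Theorem 1, this proves (a). It also proves sufficiency in (b), because noise with a larger decay exponent is admissible for $\kappa=1/(p-1)$. Necessity follows by letting $n\to\infty$ in Theorem 1. ∎

**Remark 2.** The uniqueness of the exponents giving $O(1/\sqrt T)$ is deduced in [1, Remark 2] from an upper bound. Theorems 1 and 2 show that the obstruction is real: for $\kappa\le1$, no design improves the exponent $\kappa/2$. Removing the smoothness and separate convexity assumptions on $\Phi$ does not help.

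**Remark 3.** On the $\ell_1$ ball, Theorem 1 shows that error below $c$ requires $T+1>n^{1/\kappa}$, for every $\kappa>0$. A noiseless node needs only $O(\log n)$ rounds for that accuracy. Any polynomial decay of the noise therefore costs an exponential factor relative to the noiseless round count. Lemma 3 uses only a subspace, so the same bound holds for the nuclear norm ball of $n\times n$ matrices.

**Remark 4.** As in [1], recursion (2.1) permits noise on self-loops, but the construction does not depend on this. Suppose that self-loops are noiseless, that $[P^t]_{ii}\le1-\delta$ for all $i,t$, and that the instance may choose the common initial point. Start at the first query of Proposition 1, and multiply the noise on the other links into node $i$ by $1/(1-[P^t]_{ii})$. Both theorems then hold with $\delta r_T$ in place of $r_T$.

## 5 Conclusion

Every mirror map has a point where large steps overshoot and small steps can be cancelled by biased noise. For composite problems on norm balls, with prescribed non-increasing stepsizes, this limits what any choice of geometry can do for DSCMD-N. When $\kappa\le1$ and $r_T\le n^{-6}$, a quadratic map is optimal for every norm in dimension at least three, up to a network constant. In high-dimensional $\ell_p$ with $1<p<2$, non-Euclidean maps still help on a single node, but a dimension-free $O(1/\sqrt T)$ rate needs noise that decays faster than $1/t$.

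The bounds concern recursion (2.1), and the hard instances use a regularizer chosen after the mirror map. We have not treated mean-zero noise, adaptive or non-monotone stepsizes, or the case $\chi_i=0$. We also do not claim that the term $r_T^{\beta_p}$ is attained for $N>1$ when $p\notin\{1,2,\infty\}$.

## 6 Appendix

### 6.1 Proof of Lemma 4

Choose coordinates in which the standard Euclidean norm satisfies $|x|\le\|x\|\le d|x|$, and put $\epsilon=d\sqrt r/16$.

*Two random directions.* We first derive a covariance description of $d$, a form of the duality behind Kwapień's theorem [13]. Let $\mathcal C=\operatorname{conv}\{xx^\top:\|x\|=1\}$. Suppose that the compact convex set $\mathcal C-d^2\mathcal C$ missed the positive semidefinite cone. Separation would give $Q\succeq0$ with
$$\max_{\|x\|=1}x^\top Qx<d^2\min_{\|x\|=1}x^\top Qx,$$
contradicting the definition of $d$. Hence there are symmetric random vectors $u_0,v_0$ with $\|u_0\|=\|v_0\|=1$ and $\mathbb Ev_0v_0^\top\succeq d^2\,\mathbb Eu_0u_0^\top$.

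Let $\zeta$ be independent of them and uniform on $[-n^{-1/2},n^{-1/2}]^n$. Put
$$U=\epsilon(2u_0+d^{-2}\zeta),\qquad V=\tfrac r2(v_0+d^{-1}\zeta).$$
Then $\epsilon\le\|U\|\le3\epsilon$ and $\|V\|\le r$. Since $\mathbb E\zeta\zeta^\top=I/(3n)$, their covariance matrices satisfy
$$\Sigma_U\preceq\frac{16\epsilon^2}{d^2r^2}\Sigma_V=\frac1{16r}\Sigma_V,\qquad \Sigma_V\succeq\frac{r^2}{12nd^2}I.\tag{6.1}$$

*The boundary.* Let $K=\{|y|\le R\}$ with $R=1/(2d)$, so that $\|y\|\le1/2$ on $K$. Fix $y\in K$, and call a vector $e$ *bad* if neither $y+e$ nor $y-e$ lies in $K$. If $e$ is bad and $|e|\le\tau\le R/2$, then $|y|>R/2$ and $|\langle y,e\rangle|<\tau^2/2$. Thus
$$|\langle y/|y|,e\rangle|<2d\tau^2 .$$
Some coordinate of $y/|y|$ has absolute value at least $n^{-1/2}$. Therefore $\langle y/|y|,\zeta\rangle$ lies in any given interval of half-length $t$ with probability at most $nt$. The assumption on $r$ allows us to take $\tau=3\epsilon$ and $\tau=r$, which gives
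$$\Pr(U\text{ is bad})\le18nd^3\epsilon\le\tfrac12,\qquad \Pr(V\text{ is bad})\le4nd^2r .$$
By (6.1), the bad event contributes at most $4nd^2r^3I\preceq48n^2d^4r\,\Sigma_V\preceq\frac12\Sigma_V$ to $\Sigma_V$. Since $U$ and $V$ are symmetric, for every $y\in K$ we obtain
$$\Pr(y+U\in K)\ge\tfrac14,\qquad \mathbb E\big[VV^\top\mathbf 1_{\{y+V\in K\}}\big]\succeq\tfrac14\Sigma_V.\tag{6.2}$$

*Averaging.* Define the continuous functions
$$\underline D(y)=\min_{\|u\|=\epsilon}D(y+u,y),\qquad \overline D(y)=\max_{\|v\|\le r}D(y+v,y).$$
It suffices to prove $\int_K\underline D\le r^{-1}\int_K\overline D$. Mollifications of $\Phi$ are convex and converge in $C^1$ on compact sets, so we may assume that $\Phi$ is $C^2$.

Let $H=\nabla^2\Phi$, $J=\int_KH$ and $K_e=K\cap(K-e)$. Taylor's formula reads
$$D(y+e,y)=\int_0^1(1-t)\,e^\top H(y+te)e\,dt .$$
By convexity, $K_e+te\subseteq K$ for $0\le t\le1$. Changing variables therefore gives
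$$\int_{K_e}D(y+e,y)\,dy\le\tfrac12e^\top Je,\qquad \int_KD(y-e,y)\,dy\ge\tfrac12\int_{K_e}e^\top H(y)e\,dy .$$
Take $e=U$ in the first inequality and $e=V$ in the second. Convexity gives $\underline D(y)\le D(y+U,y)$. Taking expectations and using (6.2), we get
$$\int_K\underline D\le2\operatorname{tr}(J\Sigma_U),\qquad \int_K\overline D\ge\tfrac18\operatorname{tr}(J\Sigma_V).$$
The required inequality now follows from (6.1). ∎

### 6.2 Proof of Proposition 2

By (4.1), $D(x,x')\le\|x-x'\|^{1+s}\le4$ on $\mathcal X$, and $A\ge1$. Hence $r_t\le\epsilon_t$. Also, $\alpha_t=\epsilon_t^{q-1}/A$ is non-increasing.

Put $\bar y_i^t=\sum_j[P^t]_{ij}x_j^t\in\mathcal X$, so that $\|y_i^t-\bar y_i^t\|\le r_t$. The optimality condition in (2.1), the three-point identity and (4.1) give, for $x\in\mathcal X$,
$$\begin{aligned}\alpha_t\big[\langle\widetilde g_i^t,x_i^{t+1}-x\rangle&+\chi_i(x_i^{t+1})-\chi_i(x)\big]\\&\le D(x,\bar y_i^t)-D(x,x_i^{t+1})-D(x_i^{t+1},\bar y_i^t)+2r_t^s.\end{aligned}\tag{6.3}$$
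Take $x=\bar y_i^t$ and write $\Delta=\|x_i^{t+1}-\bar y_i^t\|$. Then $\Delta^q\le\epsilon_t^{q-1}\Delta+\epsilon_t^q$, so $\Delta\le2\epsilon_t$. Unrolling the averaging recursion from $x_i^0=0$ and using Lemma 1 gives
$$\max_{j,l}\|x_j^t-x_l^t\|\le C\sum_{k<t}\gamma^{t-k}\epsilon_k.\tag{6.4}$$

Now take $x=x^*$, a minimizer of $F$, in (6.3), and write $F_i=f_i+\chi_i$. Since $\|y_i^t-x_i^{t+1}\|\le3\epsilon_t$,
$$\mathbb E\big[F_i(y_i^t)-F_i(x^*)\big]\le\frac1{\alpha_t}\,\mathbb E\big[D(x^*,\bar y_i^t)-D(x^*,x_i^{t+1})\big]+8\epsilon_t .$$
Under either hypothesis of the proposition, $\sum_iD(x^*,\bar y_i^t)\le\sum_iD(x^*,x_i^t)$. Summed over $i$ and $1\le t\le T$, the divergence terms thus contribute at most $4N/\alpha_T$.

Each $F_i$ is 2-Lipschitz, so (6.4) lets us replace $y_i^t$ by $x_l^t$. Convexity then gives
$$\frac1N\,\mathbb E\big[F(\hat x_l)-F(x^*)\big]\le\frac4{T\alpha_T}+\frac CT\sum_{t=0}^T\epsilon_t .$$
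Since $\kappa s\le1$, we have $1/(T\alpha_T)=\epsilon_T/(Tr_T^s)\le2\epsilon_T$. Since $\kappa s/q\le1/2$, we have $\sum_{t=0}^T\epsilon_t\le4T\epsilon_T$. ∎
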